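# The range of unobserved causes behind pure conditionals of low dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise pure conditional $P(Y|X)$ on $n$ values of $X$ cannot be explained by an unobserved variable with fewer than $\log n$ states. We ask how much more can be excluded if the conditional is 3-wise pure and has the least possible dimension, which is five. We construct such a conditional that is explained by $(\log n)^{3/2+o(1)}$ states, whereas the known construction uses order $\log^2 n$. Its probabilities are quartic polynomials in $x$, and we prove that the exponent $3/2$ is optimal among all conditionals of this form. The lower bound also applies to the extension complexity of every cyclic polytope on the moment curve in dimension at least four.

## 1 Introduction

Janzing et al. [2011] study when a variable $Z$ of small range can satisfy $X\perp\!\!\!\perp Y\,|\,Z$. They use two features of $P(Y|X)$: its purity, and the dimension of the span of the distributions $P(Y|x)$. Their Theorem 1 implies that pairwise purity on $n$ values of $X$ forces $Z$ to have at least $\log n$ states. They also note that their bounds relating purity to dimension are weak. This raises the question of how far their theorem can be improved by using both features.

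Neither higher purity nor low dimension helps on its own. Cover-free families [Erdős et al., 1982] yield 3-wise pure conditionals with $O(\log n)$ latent states. The matrix $(i-j)^2$ has rank three and nonnegative rank $O(\log n)$ [Hrubeš, 2012], which yields a pairwise pure conditional of dimension three with $O(\log n)$ states. Regular polygons give another such example [Ben-Tal and Nemirovski, 2001].

The next case is 3-wise purity in dimension five. Here the extended formulations of cyclic polytopes by Bogomolov et al. [2015] give $O(\log^2 n)$ states. We know of no smaller published construction and of no lower bound beyond $\Omega(\log n)$. Arguments that use only the zero pattern cannot give more than that [Fiorini et al., 2013].

We show that the least latent range of a 3-wise pure conditional whose probabilities are quartic in $x$ is

$$(\log n)^{3/2+o(1)}.$$

The upper bound limits every improvement of the theorem of Janzing et al. that rests on 3-wise purity and dimension. The lower bound shows that this limit is attained for quartic conditionals.

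Section 2 restates the problem in terms of cones of functions. Section 3 proves the lower bound, Section 4 gives the construction, and Section 5 lists what remains open.

## 2 Purity, dimension and latent range

Let $X$ have a range $\mathcal X$ of size $n$. Logarithms are to base 2. The following notions are those of Janzing et al. [2011].

**Definition 1 (purity, dimension, latent range)**
*$P(Y|X)$ is $k$-wise pure if every affine combination of $k$ of the densities $p(\cdot|x)$ that has a negative coefficient is negative at some $y$. The dimension $D$ is that of the span of these densities. The latent range $D_c$ is the least $r$ for which $p(y|x)=\sum_{z=1}^r p(y|z)p(z|x)$ can hold for all $x,y$.*

We call $P(Y|X)$ *quartic* if $\mathcal X\subset\mathbb R$ and every $p(y|\cdot)$ is a polynomial of degree at most four. Then $D\le5$. For $n\geq5$, 3-wise purity allows no smaller dimension. Indeed, a linear relation among five densities has at most two terms of one sign, so a combination of two densities would majorize a positive multiple of a third.

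A *dictionary* is a finite set of nonnegative functions on a finite set. Its *cone* consists of their nonnegative linear combinations.

**Lemma 1 (latent range and dictionaries)**
*Some dictionary of size $D_c$ has a cone containing all functions $p(y|\cdot)$. If $Y$ has finite range, no smaller dictionary does.*

Proof: Given $Z$, take the functions $p(z|\cdot)$. Conversely, let $p(y|x)=\sum_z a_z(x)b_z(y)$ with nonnegative factors. Drop those $z$ with $b_z=0$ and rescale so that $\sum_y b_z(y)=1$. Then $\sum_z a_z(x)=1$. $\square$

If a function in a cone vanishes at a point, so does every dictionary element used to represent it. Both halves of the paper rely on this.

## 3 What low dimension adds to purity: a lower bound

Let $P(Y|X)$ be quartic and 3-wise pure, with dictionary $a_1,\dots,a_r$. Put $m=\log n$, and let $n$ be large. Throughout this section we assume, for contradiction, that

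$$r\le m^{3/2}/\log^4m .$$

Set $\delta=m^{-3}$, $K=\lceil m^2\rceil$, $\ell=\lceil\sqrt m\rceil$ and $s=m/\log^{3/2}m$.

Let $\mathcal X_0$ consist of the 2nd, 5th, 8th, … points of $\mathcal X$, stopping at $K^H$ points with $H$ maximal. Thus $H=\Theta(m/\log m)$. For $t\in\mathcal X_0$, let $I(t)$ be the closed interval between the two neighbours of $t$ in $\mathcal X$. These intervals are disjoint.

**Lemma 2 (quartics with two zeros)**
*For distinct $t,t'\in\mathcal X_0$, the cone contains a nonzero quartic $f_{t,t'}$ that vanishes at $t$ and $t'$. It has two roots in $I(t)$ and two in $I(t')$, counted with multiplicity.*

Proof: Fix a third point $x$. For each $\eta>0$, purity gives $y$ with $p(y|t)+p(y|t')<\eta\,p(y|x)$. Normalize $p(y|\cdot)$ to have maximum one and take a limit point as $\eta\to0$. It lies in the cone, which is closed. Since it is nonnegative at both neighbours of $t$, it has a second root in $I(t)$. The same holds for $t'$. $\square$

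For $0\le i\le H$, cut $\mathcal X_0$ into $K^i$ consecutive *blocks of level $i$* of equal size. Let $P_i(x)$ be the one containing $x$. Lengths and distances of blocks refer to the convex hull of their intervals $I(t)$. Define

$$\mu_z(P)=\max_{x\in P}a_z(x),\qquad \sigma_z(x,i)=a_z(x)/\mu_z(P_i(x)),$$

with $0/0=0$. The ratio $\sigma_z(x,i)\in[0,1]$ is nondecreasing in $i$.

We track two sets of states. The first contains those whose ratio grows between levels $i$ and $j$:

$$W(x,i,j)=\{z:\ \sigma_z(x,j)\ge\delta,\ \ \sigma_z(x,i)<\sigma_z(x,j)/2\}.$$

For the second, let $Q\subset P$ have levels $i+\ell$ and $i$. Call $Q$ a *hole* for $z$ if $\mu_z(Q)<(\delta/2)\mu_z(P)$. For $x\in P$ put

$$E(x,Q)=\{z:\ \sigma_z(x,i)\ge\delta/2,\ \ Q\text{ is a hole for }z\}.$$

**Lemma 3 (a block with few special states)**
*There is a block $P$, of some level $i$ with $j=i+\ell\le H$, with the following properties.*

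*(a) All but a fraction $o(1)$ of the points $x\in P$ are good, meaning $|W(x,i,i+1)|\le s/\ell$ and $|W(x,i,j)|\le s$.*

*(b) All but a fraction $o(1)$ of the pairs $(x,Q)$, with $x\in P$ and $Q\subset P$ of level $j$, satisfy $|E(x,Q)|\le s$.*

*(c) If a set of at most $2s$ functions $a_z$ are all positive at some point of $P$, then on each side of $P$ there is a point of $\mathcal X_0$ where they are all positive.*

Proof: Fix $x$ and $z$. In a family of non-overlapping intervals $(i,j)$, at most $1+\log(1/\delta)$ satisfy $z\in W(x,i,j)$. Hence

$$\sum_i\big(\ell\,|W(x,i,i+1)|+|W(x,i,i+\ell)|\big)=O(\ell r\log m).$$

Next fix $z$, consider only the levels $i\le H-\ell$ in one residue class modulo $\ell$, and draw $x$ uniformly. Let $\pi_i(x)$ be the fraction of holes among the blocks of level $i+\ell$ in $P_i(x)$. Put

$$M_i(x)=\prod_{i'\ge i}e^{\pi_{i'}(x)}\,\mathbf 1[P_{i'+\ell}(x)\text{ is not a hole}].$$

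Since $(1-\pi)e^\pi\le1$, we have $\mathbb E M_i\le1$. Once $\sigma_z(x,i)\ge\delta/2$, the point $x$ lies in no later hole. So $S=\sum_i\pi_i\mathbf 1[\sigma_z(x,i)\ge\delta/2]$ satisfies $e^S\le1+\sum_iM_i$, and Jensen's inequality gives $\mathbb ES\le\ln(1+H)$. Summing over states and residue classes gives $\sum_i\mathbb E|E(x,Q)|=O(\ell r\log m)$, where $Q$ is uniform in $P_i(x)$.

Thus some $i$ between $H/2$ and $H-\ell$ satisfies

$$\mathbb E\big[\ell|W(x,i,i+1)|+|W(x,i,j)|+|E(x,Q)|\big]=O(m/\log^2m)=o(s).$$

By Markov's inequality, such a bound also holds conditionally on $P_i(x)=P$ for at least half of the blocks $P$. These blocks satisfy (a) and (b).

For each set of at most $2s$ functions, discard the first and the last block containing a point where they are all positive. This removes at most $2(r+1)^{2s}=n^{o(1)}$ of the $K^i\ge n^{1/3}$ blocks. The remaining blocks satisfy (c). $\square$

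Fix this block $P$.

**Lemma 4 (no separated clusters)**
*All but a fraction $o(1)$ of the pairs $Q,Q'\subset P$ of level $j$ satisfy*

$$\max\{\operatorname{len}Q,\operatorname{len}Q'\}>\delta\operatorname{dist}(Q,Q').\tag{1}$$

Proof: By Lemma 3, we may assume that $Q'$ contains a good point $x$ with $|E(x,Q)|\le s$. Suppose that (1) fails and that $Q$ lies, say, to the right of $Q'$.

Choose $t\in Q$. By (c), choose $t'$ to the right of $P$ with $a_z(t')>0$ for all $z\in W(x,i,j)\cup E(x,Q)$. In $f=f_{t,t'}=\sum_z b_za_z$, these states have $b_z=0$.

The location of the roots gives $f(x)>0$, $f\le2f(x)$ on $Q'$, and $f\le\delta^2f(x)$ on $Q$. Take $z$ with $b_za_z(x)\ge f(x)/r$. Then $\sigma_z(x,j)\ge1/(2r)\ge\delta$. Since $z\notin W(x,i,j)$, we get $\sigma_z(x,i)\ge\delta/2$. Moreover,

$$\mu_z(Q)\le r\delta^2a_z(x)<(\delta/2)\mu_z(P).$$

So $z\in E(x,Q)$, contradicting $b_z>0$. $\square$

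Lemma 4 forces many points of $P$ to spread out exponentially. For such points we obtain an almost triangular matrix that is too large to have rank $r$.

**Theorem 1 (lower bound)**
*For large $n$, every quartic 3-wise pure conditional on $n$ values of $X$ satisfies $D_c>(\log n)^{3/2}/(\log\log n)^4$.*

Proof: Among the shortest tenth of the blocks of level $j$ in $P$, choose $Q_0$ that satisfies (1) with all but a fraction $o(1)$ of the others. At least 80% of the blocks $Q$ then satisfy $\operatorname{len}Q>\delta\operatorname{dist}(Q,Q_0)$. By symmetry, we may assume that at least 40% of all blocks do so and lie to the right of $Q_0$. Call these *long*.

Put the origin at the right end of $Q_0$. Crossing a long block multiplies the coordinate by at least $1+\delta$.

At least $0.3K^\ell$ long blocks contain a good point. Mark one good point in each. There are then $K'\ge0.2K-1$ blocks $P^1<\dots<P^{K'}$ of level $i+1$ to the right of the origin, each with at least $0.1K^{\ell-1}$ marked points. Put

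$$G_k=\{z:\mu_z(P)>2\mu_z(P^k)\}.$$

Classify the marked points of $P^k$ by the vector $(\lfloor\sigma_z(x,i+1)/\delta\rfloor)_{z\in G_k}$. Its support lies in $W(x,i,i+1)$, so there are at most $(1+r/\delta)^{s/\ell}=2^{o(\sqrt m)}$ classes. Some class has at least $\delta^{-2}+2$ points. Let $x_k$ be its first point and $t_k$ its last. Then

$$|a_z(x_k)-a_z(t_k)|\le\delta\mu_z(P^k)\quad\text{for }z\in G_k.\tag{2}$$

At least $\delta^{-2}$ long blocks separate $x_k$ from $t_k$. Hence $P_j(x_k)$ and $P^1,\dots,P^{k-1}$ lie between $0$ and $\delta\min I(t_k)$.

By (c), choose $t_k'$ to the right of $P$ with $a_z(t_k')>0$ for all $z\in W(x_k,i,j)$. Normalize $f_k=f_{t_k,t_k'}=\sum_zb^k_za_z$ by $|f_k(0)|=1$. Then

$$1-4\delta\le f_k\le1\quad\text{on }P_j(x_k)\cup P^1\cup\dots\cup P^{k-1}.\tag{3}$$

Let $Z_k=\{z:b_z^ka_z(x_k)\ge1/(4r)\}$. These states contribute at least $1/2$ to $f_k(x_k)$. For $z\in Z_k$, (3) gives $\sigma_z(x_k,j)\ge1/(4r)\geq\delta$. As $z\notin W(x_k,i,j)$, it follows that $\mu_z(P)\le2\mu_z(P_j(x_k))$. In particular $z\notin G_k$.

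Define $d_k,\beta_k\in\mathbb R^r$ by

$$d_k(z)=\frac{a_z(x_k)-a_z(t_k)}{\mu_z(P)}\quad\text{if }z\notin G_k,$$

$$\beta_k(z)=b_z^k\mu_z(P)\quad\text{if }z\in Z_k\text{, or if }z\notin G_{k'}\text{ for some }k'<k.$$

All other entries are zero. We have $|d_k(z)|\le1$ and, by (3), $0\le\beta_k(z)\le2$. Since $b_z^ka_z(t_k)=0$ for every $z$,

$$\langle d_k,\beta_k\rangle\ge1/2.$$

For $k'<k$, the product $\langle d_{k'},\beta_k\rangle$ equals $f_k(x_{k'})-f_k(t_{k'})$ minus the contribution of $G_{k'}$. By (2) and (3),

$$|\langle d_{k'},\beta_k\rangle|\le(r+4)\delta.$$

We finish with a standard determinant argument (see, e.g., Abbasi-Yadkori et al. [2011]). Let $A_k=\delta^2I+\sum_{k'<k}d_{k'}d_{k'}^T$. Then

$$\beta_k^TA_k\beta_k\le\big(4r+K(r+4)^2\big)\delta^2\le1/4.$$

The Cauchy–Schwarz inequality gives $d_k^TA_k^{-1}d_k\ge1$, so $\det A_{k+1}\ge2\det A_k$. Therefore $2^{K'}\le(1+Kr/\delta^2)^r$, that is, $K'=O(r\log m)$. This contradicts $K'\ge0.2m^2-1$. $\square$

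The proof used only the conclusion of Lemma 2. Suppose a polytope of positive dimension is a projection of one with $r$ facets. By the factorization theorem of Yannakakis [1991], its nonnegative affine functions, restricted to the vertices, lie in the cone of a dictionary of size $r$. Applying this to $(x-t)^2(x-t')^2$ gives:

**Corollary 1 (cyclic polytopes)**
*For $d\ge4$ and large $n$, the convex hull of any $n$ points on the curve $(x,x^2,\dots,x^d)$ has extension complexity greater than $(\log n)^{3/2}/(\log\log n)^4$.*

## 4 What low dimension cannot add: a construction

We seek $2^m$ real numbers for which all quartics $(x-t)^2(x-t')^2$ lie in the cone of a small dictionary.

Near $t$, such a quartic behaves like a square, which costs a few functions per digit. These functions must also vanish at $t'$. Multiplying each of them by each bit that might separate $t$ from $t'$ costs order $m^2$.

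We instead arrange the digits in about $\sqrt m$ rows and $\sqrt m$ columns. In each row, only a few functions per column will need a separating bit, and any third of the columns will suffice. The separating bits can therefore be divided among the columns.

### 4.1 Domination and codes

Given a dictionary, write $f\succeq g$ if $f-g$ lies in its cone. We say that $f$ *dominates* $g$ if $Cf\succeq\pm g$ for some $C>0$.

**Lemma 5 (rules for domination)**
*(i) Domination is transitive, and the functions dominated by an $f$ in the cone form a vector space. For $g_1,\dots,g_k$ in this space and small enough $c_i$, we have $f+\sum c_ig_i\succeq f/2$.*

*(ii) If $f_1,f_2$ dominate $g_1,g_2$ with respect to two dictionaries, then $f_1f_2$ dominates $g_1g_2$ with respect to the dictionary of pairwise products.*

*(iii) For a fixed function $\theta$, doubling the size of the dictionary makes $f$ dominate both $g$ and $\theta g$ whenever it dominated $g$.*

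*(iv) If $g$ vanishes outside a set $A$, adding two functions makes $\mathbf 1_A$ dominate $g$.*

Proof: Part (i) is immediate. For (ii), average $(Cf_1+g_1)(Cf_2\pm g_2)$ and $(Cf_1-g_1)(Cf_2\mp g_2)$. For (iii), apply (ii) with the dictionary $\max|\theta|\pm\theta$. For (iv), add $(\max|g|)\mathbf 1_A\pm g$. $\square$

**Lemma 6 (sparse set systems)**
*There are constants $0<\gamma\le1/6$ and $c$ such that, for all powers of two $N'\le N$:*

*(i) If $N\ge2$, there are $N/2$ subsets of $[N]$ of size at most $c$, called checks, such that every nonempty set of size less than $\gamma N$ meets some check in exactly one element.*

*(ii) There are sets $S_1,\dots,S_N\subset[N']$ of size at most $c$ such that any $\gamma N$ or more of them leave fewer than $\gamma N'$ elements uncovered.*

Proof: Part (i) is the expansion property of random regular bipartite graphs that underlies expander codes [Sipser and Spielman, 1996]. For (ii), form each set from $c$ independent uniform draws. The failure probability is at most $4^N(1-\gamma)^{c\gamma N}$, which is below one for large $c$. $\square$

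Fix a large power of two $L$. Let $\mathcal C\subset\{0,1\}^L$ consist of the words with even parity on every check. It is a linear code of dimension at least $L/2$, so some $L/2$ of its bits can be prescribed freely.

Following Alon et al. [1992], we bundle the bits into *symbols* $w[v]=(w_i)_{i\in S_v}$ for $v\in[L]$. Distinct codewords differ in at least $\gamma L$ bits, so they agree in fewer than $\gamma L$ symbols.

### 4.2 Squares

For a binary word $w$ of length $L$, put

$$e(w)=\sum_i10^{L-i}w_i,\qquad e_i(w)=\sum_{i'>i}10^{L-i'}w_{i'},\qquad\bar e_i=9e_i/10^{L-i}\in[0,1].$$

Fix a word $l$ and let $d_l$ be the Hamming distance from $l$. Put $\Delta_i=\sum_{i'\ge i}10^{L-i'}(w_{i'}-l_{i'})$ and $\Delta=\Delta_1=e-e(l)$. Every function $\Phi$ with $\Phi(0)=0$ satisfies

$$\Phi(\Delta)=\sum_i\mathbf 1[w_i\ne l_i]\,\big(\Phi(\Delta_i)-\Phi(\Delta_{i+1})\big).\tag{4}$$

For $\Phi(\Delta)=\Delta^2$, the $i$th difference is $10^{2(L-i)}\big(1\pm\frac29(\bar e_i-\bar e_i(l))\big)$. Hence, for words of any length,

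$$\Delta^2\text{ and }d_l\text{ dominate each other}\tag{5}$$

with respect to the functions $\mathbf 1[w_i=\beta]\bar e_i$ and $\mathbf 1[w_i=\beta](1-\bar e_i)$, where $\beta\in\{0,1\}$. This is a variant of the known logarithmic factorization of squared distances.

Now let $u=q^{e}$ for a large $q$, and write $u_l=u(l)$. For $V\subset[L]$, let $\chi_{V,l}(w)$ be the fraction of $v\in V$ with $w[v]=l[v]$.

**Lemma 7 (one zero)**
*There is a constant $C$, depending only on $L$, such that for large $q$ some dictionary $\mathcal D$ of $O(L)$ functions on $\mathcal C$ satisfies, for all $l\in\mathcal C$ and $|V|\ge\gamma L$:*

*(a) $C(u-u_l)^2\succeq(u^2+\sqrt q\,uu_l+u_l^2)\,d_l$;*

*(b) $C(u+u_l)\,d_l\succeq\pm(u-u_l)$, and $d_l$ dominates $u-u_l$;*

*(c) $C(1-\chi_{V,l})\succeq d_l$.*

Proof: For each $i$, call $e_i^kq^{ae_i}$ a monomial if $k\in\{0,1,2\}$ and $a\in\{0,\pm\frac12,\pm1\}$. For monomials $\nu$ and $\nu_0$, the latter with $k=0$, include the functions

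$$\mathbf 1[w_i=\beta]\big(\max(\nu/\nu_0)\,\nu_0\pm\nu\big).$$

On $\{w_i=\beta\}$, they generate every combination of monomials that has a positive term with $k=0$ relative to which the maximal absolute sizes of the other terms sum to at most one.

Include also the constant $1$, the functions in (5), the functions $(\max u-u)\mathbf 1[w_i=\beta]$, and the indicators of all bit patterns on each check and each $S_v$. Finally, include the products of all these with $u^{1/2}$, $u$ and $u^2$.

For $a\in\{\frac12,1\}$, put $\tau_i^a=\mathbf 1[w_i\ne l_i]q^{a|\Delta_i|}$. On $\{w_i\neq l_i\}$, the sign of $\Delta_i$ is fixed, and

$$|\Delta_i|\ge\tfrac89\,10^{L-i},\qquad|\Delta_{i+1}|\le\tfrac19\,10^{L-i}.$$

Apply (4) to the three functions

$$q^{a\Delta}+q^{-a\Delta}-2,\qquad\Delta^2(q^{a\Delta}+q^{-a\Delta}),\qquad q^{a\Delta}-q^{-a\Delta}.$$

In the $i$th difference, each exponential other than $\tau_i^a$ is at most $q^{-1/3}\tau_i^a$. Moreover, $\Delta_i^2=(A+e_i)^2$ for a constant $A$ with $e_i\le|A|/8$, so $2|A|e_i+e_i^2<A^2/3$.

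Therefore each of the first two functions dominates $\sum_i\tau_i^a$, and this sum dominates all three. The constants do not depend on $q$. We also have $\tau_i^1\succeq\sqrt q\,\mathbf 1[w_i\ne l_i]$.

Multiply the relations for $a=1$ by $uu_l$ and use (5). This gives (a). Multiply those for $a=\frac12$ by $\sqrt{uu_l}$ and use (5). This gives the first claim of (b), and the second follows from $(\max u)d_l\succeq ud_l$.

For (c), the function $1-\chi_{V,l}$ dominates $\mathbf 1[w_i\ne l_i]$ whenever $i\in S_v$ for some $v\in V$. Fewer than $\gamma L$ positions remain. As long as any remain, some check contains exactly one of them. On $\mathcal C$, a mismatch at that position implies a mismatch elsewhere in the check. The corresponding inequality is a nonnegative combination of pattern indicators, so this position can be removed. $\square$

We now fix a sufficiently large $q$. The next lemma moves the entire value of a square at a second point $g$ onto a few functions, whose columns can be prescribed. Let $\mathcal D^2$ denote the dictionary of products of two elements of $\mathcal D$.

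**Lemma 8 (one row)**
*Let $l,g\in\mathcal C$ and $|V|\ge L/3$. Use the elements of $\mathcal D^2$ that vanish at $g$, together with the functions $\mathbf 1[w[v]=\sigma]u^a$ for $v\in V$, all patterns $\sigma$, and $a=0,1,2$. Then $F=(u-u_l)^2$ dominates $u-u_l$, each $\mathbf 1[w[v]\ne l[v]]$ with $v\in V$, and each bit that vanishes at $l$ and $g$.*

Proof: For $l=g$ this follows from Lemma 7. Otherwise let $V'=\{v\in V:l[v]\ne g[v]\}$, so that $|V'|\ge\gamma L$. Put $\chi=\chi_{V',g}$ and

$$(G,\rho)=\begin{cases}\big((1-2u_l/u_g)u^2+u_l^2,\ \ uu_l/u_g\big)&\text{if }u_g>u_l,\\ \big(u^2+u_l^2-2u_lu_g,\ \ u_l\big)&\text{if }u_g<u_l.\end{cases}$$

Then $F-G=\pm2\rho(u-u_g)$. Since $u_l$ and $u_g$ differ by a factor of at least $q$, the polynomial $G$ has nonnegative coefficients and a positive constant term. Also, coefficient by coefficient,

$$\rho(u+u_g)\le q^{-1/2}(u^2+\sqrt q\,uu_l+u_l^2).$$

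Using Lemma 7(b), the relation $d_l\succeq\chi$, and Lemma 7(a) in turn, we get

$$\chi(F-G)\succeq-2C\chi\rho(u+u_g)d_g\succeq-2Cd_l\rho(u+u_g)d_g\succeq-2C^2q^{-1/2}Fd_g.$$

Each difference is a product of two members of the cone of $\mathcal D$, one of which vanishes at $g$. Lemma 7(c) now yields

$$F-\chi G=(1-\chi)F+\chi(F-G)\succeq(C^{-1}-2C^2q^{-1/2})Fd_g.$$

The last coefficient is positive for large $q$. So $F$ dominates $d_ld_g$, and it dominates $\chi_v=\mathbf 1[w[v]=g[v]]$ for $v\in V'$.

Apply Lemma 5(ii). For any $v\in V'$, each term of

$$u-u_l=(u-u_l)(1-\chi_v)+\chi_v(u-u_g)+(u_g-u_l)\chi_v$$

is dominated. For $v\in V$, the indicator $\mathbf 1[w[v]\ne l[v]]$ equals its product with $\mathbf 1[w[v]\ne g[v]]$, plus $\chi_v$ if $v\in V'$. A bit vanishing at $l$ and $g$ is one of the terms of $d_ld_g$. $\square$

A *layered set with $B$ rows* is a set of tuples $(w^1,\dots,w^B)\in\mathcal C^B$ with the real coordinate

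$$x=\sum_s\varepsilon_su_s,\qquad u_s=u(w^s),\qquad0<\varepsilon_{s+1}\le\varepsilon_*\varepsilon_s.$$

Here $\varepsilon_*$ is a small constant that depends only on $L$ and $q$. In particular, $x$ is injective.

**Lemma 9 (many rows)**
*On a layered set there are dictionaries $\mathcal R$ of size $O(BL^2)$ and $\mathcal G_1,\dots,\mathcal G_L$ of size $O(B)$ each, a space $\mathcal V_0\ni1,x,x^2$ of dimension $O(B)$, and functions $\xi_1,\dots,\xi_L$, with the following properties. Let $l,g$ be points, let $|V|\ge L/3$, and put $\mathcal V=\mathcal V_0+\operatorname{span}\{\xi_v,\xi_v^2:v\in V\}$.*

*(i) Use $\bigcup_{v\in V}\mathcal G_v$ and the elements of $\mathcal R$ that vanish at $g$. Then $(x-x(l))^2$ dominates each function in $\mathcal V$ that vanishes at $l$, and each bit that vanishes at $l$ and $g$.*

*(ii) For $v\in V$ and $\Gamma$ in the cone of $\mathcal G_v$, there is $\Lambda\in\mathcal V$ such that $\Gamma-\Lambda$ lies in that cone and vanishes at $g$.*

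Proof: Let $U=\max u$, and define $\theta_s\in[0,1]$ by $\sum_{s'>s}\varepsilon_{s'}u_{s'}=2U\varepsilon_*\varepsilon_s\theta_s$. Let $\mathcal V_0$ be spanned by $u_s^a$ and $u_s^a\theta_s$ for $a=0,1,2$. Let $\mathcal R$ consist of the functions of $\mathcal D^2$ on each row $s$, multiplied by $\theta_s$ or $1-\theta_s$.

*Column $v$* is the bit string $(w^1[v],\dots,w^B[v])$. Let $\xi_v$ be the function $e$ of this string. Let $\mathcal G_v$ consist of the functions $\iota\omega$ and $\iota(1-\omega)$, where $\iota$ indicates a value of some $w^s[v]$ and $\omega$ is one of the following:

- $(u_s/U)^a\theta_s$ or $(u_s/U)^a(1-\theta_s)$, with $a=0,1,2$;
- the function $\bar e_i$ of the column, for a position $i$ in row $s$.

For (i), expand

$$(x-x(l))^2=\sum_s\varepsilon_s^2\Big[(u_s-u_s(l))^2+4U\varepsilon_*(u_s-u_s(l))(\theta_s-\theta_s(l))\Big].$$

Multiply the relations of Lemma 8 by $\theta_s$ and by $1-\theta_s$. Their constants depend only on $L$ and $q$. So for small $\varepsilon_*$, each bracket is $\succeq\frac12(u_s-u_s(l))^2$.

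The left side thus dominates all functions named in Lemma 8, in every row, and their products with $\theta_s$. This covers the bits in (i). It also covers the members of $\mathcal V_0$ vanishing at $l$, because $\theta_s-\theta_s(l)$ is a combination of the $u_{s'}-u_{s'}(l)$.

For $v\in V$, it follows that the Hamming distance from $l$ within column $v$ is dominated. Hence so are $\xi_v-\xi_v(l)$ and, by (5), its square.

For (ii), it suffices to treat $\Gamma=\iota\omega$, since $1-\omega$ behaves in the same way. If $\iota(g)=0$, take $\Lambda=0$. Otherwise, (5) gives

$$\Gamma=\omega-(1-\iota)+(1-\iota)(1-\omega)\succeq\omega-C'(\xi_v-\xi_v(g))^2$$

for large $C'$. Either $\omega\in\mathcal V_0$, or $\omega$ is affine in the bits of the column. In the latter case, (5) gives $\omega\succeq\omega(g)-C'(\xi_v-\xi_v(g))^2$. $\square$

### 4.3 Separating bits

We need to replace one separating bit by another, up to errors that can be dominated. The errors will be supported on a small family of sets, which we call *tests*. The next proof uses the cascade of parity checks of Luby et al. [2001].

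**Lemma 10 (affine functions)**
*For any $N\ge2$ Boolean functions on a set, there are $O(N\log N)$ tests with the following property. Every linear combination of $1$ and these functions that vanishes at two given points is a linear combination of indicators of tests avoiding both points.*

Proof: Assume that $N$ is a power of two. The given functions form layer 0. Obtain each further layer by taking parities over the checks of Lemma 6(i), until one function remains.

Join each parity and the members of its check into a clique. Between every two layers, and within each layer, add edges from Lemma 6(ii), so that any two subsets of density at least $\gamma$ are joined. There are $O(N\log N)$ edges. The tests are the level sets of single functions and the joint level sets of adjacent ones.

Consider the graph induced on the functions that differ at the two points. Every component has density at least $\gamma$ in the last layer it meets. Otherwise some check would meet it exactly once. That check would contain no other differing function, so its parity would differ and belong to the component. Any two components are therefore joined, so there is at most one.

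Work modulo the indicators of tests that avoid both points. A function that agrees at the two points is then constant. Two adjacent differing functions coincide, after complementing one if necessary. So every combination is an affine function of a single differing function, and it is zero if it vanishes at both points. $\square$

On $\{0,1\}^k$, with $k\ge2$ a power of two, fix $N=O(k)$ Boolean functions called *guards*, at least a third of which separate any two distinct points. Random functions have this property, and we take $N$ to be a power of two.

Let $\lambda(h)$ be the integer with binary digits $h$. For points $h^1\ne h^2$, let $\phi_1,\phi_2$ be the affine functions of $\lambda$ with $\phi_i(h^j)=\mathbf 1[i=j]$.

**Lemma 11 (exponential weights)**
*There are $O(k\log^2k)$ tests and, for each $Q>1$, a family $\mathcal J$ of $O(k\log^2k)$ functions, each supported in a test, such that the following holds. Let $\psi=Q^{\pm\lambda}$, and let $G$ be a coordinate, or $\psi$, or $\psi$ times a guard. Then for all $h^1\ne h^2$,*

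$$G\equiv G(h^1)\phi_1+G(h^2)\phi_2$$

*modulo the span of the members of $\mathcal J$ whose tests avoid $h^1$ and $h^2$.*

Proof: Let $\psi_{>a}$ be the factor of $\psi$ coming from the digits after position $a$. For a dyadic interval $I$ of positions, let $\lambda_I$ be the integer formed by the digits in $I$. Put the following functions into $\mathcal J$, for both choices of $\psi$:

- the test indicators of Lemma 10 for all coordinates and guards, multiplied by $1$ or $\psi$;
- for each $I$ of length at least two, the test indicators for the digits in $I$, multiplied by $\psi_{>a}$, where $a$ marks the start, middle or end of $I$;
- for each $I$ and $i\in I$, the functions $\mathbf 1[h_i=\beta]\psi_{>i}$ and $\mathbf 1[h_i=\beta]\psi_{>i}\lambda_I$, with test $\{h_i=\beta\}$.

Rescale each $\psi_{>a}$ to equal one at $h^1$. If $h^1,h^2$ differ on $I=(a,b]$, let $\phi_I$ be the affine function of $\lambda_I$ that is one at $h^1$ and zero at $h^2$. We show by induction that

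$$\phi_I(\psi_{>a}-\psi_{>b})\equiv0.$$

For a single digit, the left side is identically zero. Otherwise split the difference between the two halves of $I$.

On a half $I'$ where the points differ, Lemma 10 lets us replace $\phi_I$ by $\phi_{I'}$, and induction applies. On a half where they agree, telescope over its digits. Each term is a multiple of $\phi_I\mathbf 1[h_i\ne h^1_i]\psi_{>i}\equiv0$.

For the full interval we obtain $\psi\phi_1\equiv\psi(h^1)\phi_1$, and symmetrically $\psi\phi_2\equiv\psi(h^2)\phi_2$. The claims follow from $\phi_1+\phi_2=1$ and the first group of functions in $\mathcal J$. $\square$

### 4.4 Concatenation

We combine sets at widely different scales, in the spirit of deformed products [Amenta and Ziegler, 1999]. The following property will be preserved.

**Definition 2 (certified sets)**
*A set of bit strings is certified with $B$ rows and $r$ functions if it can be identified with a layered set with $B$ rows, whose bits include its coordinates, and has a dictionary of size at most $r$ as follows. For any two of its points, possibly equal, with real coordinates $t,t'$, the quartic $(x-t)^2(x-t')^2$ dominates*

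*(a) every coordinate that vanishes at both points, and*

*(b) every function in $\operatorname{span}\{1,x,\dots,x^4,c\}$ that vanishes at both points.*

*Here $c$ is the first coordinate in which the points differ. It is omitted if they are equal.*

A cube with at most $L/2$ coordinates is certified with one row and $O(L^2)$ functions. Indeed, embed it in $\mathcal C$ and take $x=u$. For points $l,g$, the quartic dominates $d_ld_g$. By Lemmas 5 and 7, it then dominates the coordinates in (a) and the functions $(u-u_l)(u-u_g)u^a$ for $a\le2$.

If $l\ne g$, normalize $c$ and an affine function $\Lambda$ of $u$ to be one at $l$ and zero at $g$. Then $\Lambda-c=(\Lambda-1)c+(1-c)\Lambda$ is dominated as well. If $l=g$, then $d_l^2\succeq d_l$ gives domination of $(u-u_l)u^a$ for $a\le3$.

**Lemma 12 (concatenation)**
*Let $\Omega_H$ be $\{0,1\}^k$ with the test indicators of Lemma 11 appended as further coordinates. Suppose that $\Omega_H$ is certified with $B_H$ rows and $r_H$ functions, and that $\Omega_T$ is certified with $B$ rows and $r_T$ functions. Then $\Omega_H\times\Omega_T$ is certified with $B_H+B$ rows and*

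$$r_T+O\big(r_H+BL^2+(B+L)k\log^2k\big)$$

*functions.*

Proof: Call the two factors the *head* and the *tail*, and put $x=x_H+\varepsilon x_T$. We first choose $Q$ large and then $\varepsilon$ small. There are finitely many pairs of points, so it suffices to treat one pair $(h^1,t^1),(h^2,t^2)$. Write $a_i=x_H(h^i)$ and $b_i=x_T(t^i)$. Let $f,f_H,f_T$ be the quartics of this pair on the product, the head and the tail.

**The dictionary.** Apply Lemma 9 to the tail. Pair guard $j$ with column $v$ if $j\equiv v$ modulo $\min(N,L)$. There are $\max(N,L)$ such pairs. For both $\psi=Q^{\pm\lambda}$, include:

- the head dictionary and $\psi\mathcal R$;
- $\psi\kappa\,\mathcal G_v$ and $\psi(1-\kappa)\mathcal G_v$, for each paired guard $\kappa$ and column $v$;
- the tail coordinates, and their products with $\psi-\min\psi$;
- the functions required by Lemma 5(iv) to make each test dominate its members of $\mathcal J$, multiplied by a basis of $\mathcal V_0$ and by all $\xi_v,\xi_v^2$.

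Apply Lemma 5(iii) with $\theta=x_T,\dots,x_T^4$, and then add the tail dictionary. The size is as claimed. Let $\mathcal N$ be the space of functions dominated by $f_H$.

**Equal heads.** If $h^1=h^2$, then $(x_H-a_1)^jx_T^{a}\in\mathcal N$ for $1\le j\le4$ and $0\le a\le4$. So $f-f_H-\varepsilon^4f_T$ is a combination of fixed elements of $\mathcal N$ with coefficients $O(\varepsilon)$. Hence $f\succeq f_H/2+\varepsilon^4f_T$. Modulo $\mathcal N$ we may replace $x$ by $a_1+\varepsilon x_T$, and Definition 2 follows from its validity for the two factors.

**Different heads.** Let $V$ be the set of columns paired with some guard that separates $h^1$ from $h^2$. Then $|V|\ge L/3$. Take $\mathcal V$ as in Lemma 9, let $\mathcal V_i$ be its subspace of functions vanishing at $t^i$, and put $F_i=(x_T-b_i)^2$. Let $\zeta$ be the sum of the tail coordinates that vanish at $t^1$ and $t^2$.

By Lemma 9(i), there are $\eta>0$ and finitely many $F\in\mathcal V_1$, with $F_1$ in the interior of their convex hull, each of the form

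$$F=\eta\zeta+R+\sum_{v\in V}\Gamma_v.$$

Here $R$ lies in the cone of $\mathcal R$, $R(t^2)=0$, and $\Gamma_v$ lies in the cone of $\mathcal G_v$. Take $\Lambda_v$ from Lemma 9(ii) at $g=t^2$. Then $F'=F-\sum_v\Lambda_v$ belongs to $\mathcal V_2$. None of these choices depends on $Q$.

For $v\in V$, let $\kappa_v$ be a paired guard or its complement, equal to one at $h^1$ and zero at $h^2$. Choose and rescale $\psi$ so that $\psi(h^1)=1$ and $\psi(h^2)=\alpha\le1/Q$. The function

$$\psi R+\sum_v\psi\kappa_v\Gamma_v+\sum_v\psi(1-\kappa_v)(\Gamma_v-\Lambda_v)=\psi F-\sum_v\psi(1-\kappa_v)\Lambda_v-\eta\psi\zeta$$

lies in the cone.

Every test that avoids both heads is a coordinate of $\Omega_H$ vanishing at both, so it is dominated by $f_H$. By Lemma 11, the displayed function therefore equals

$$\phi_1F+\alpha\phi_2F'-\eta\psi\zeta\quad\text{modulo }\mathcal N.$$

The same argument applies with the two points exchanged. As $Q\to\infty$, the pairs $(F,\alpha F')$ and their counterparts converge to generators of a cone in $\mathcal V_1\times\mathcal V_2$ that has $(F_1,F_2)$ in its interior. For large $Q$, they themselves generate such a cone. Also, each $\psi\zeta$ dominates the coordinates in $\zeta$. Consequently, for large $C'$,

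$$\Psi=C'f_H+\phi_1F_1+\phi_2F_2$$

dominates $f_H$, all of $\phi_1\mathcal V_1$ and $\phi_2\mathcal V_2$, and the coordinates in $\zeta$. By our use of Lemma 5(iii), it also dominates $\phi_i(x_T-b_i)x_T^a$ for $a\le3$.

The first differing coordinate $c$ is one of the original $k$ head coordinates. Definition 2(b) for the head and Lemma 11 therefore give, for every polynomial $p$ of degree at most four,

$$p(x)\equiv\sum_i\phi_i\,p(a_i+\varepsilon x_T),\qquad c\equiv\sum_i\phi_i\,c(h^i)\qquad\text{modulo }\mathcal N.\tag{6}$$

Expanding $f$ in powers of $\varepsilon$ in this way gives

$$f=f_H+\varepsilon^2(a_1-a_2)^2\Psi+\varepsilon E_1+\varepsilon^3E_2.$$

Here $E_1$ is a bounded combination of fixed elements of $\mathcal N$, and $E_2$ is a bounded combination of fixed functions dominated by $\Psi$. For small $\varepsilon$, Lemma 5(i) shows that $f$ dominates $\Psi$. This proves Definition 2(a), and (6) gives (b). $\square$

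**Theorem 2 (construction)**
*For every $n\ge5$ there is a quartic 3-wise pure conditional on $n$ values of $X$ with $D=5$ and $D_c\le(\log n)^{3/2+o(1)}$.*

Proof: Let $m$ be the least power of two that is at least $\log n$ and at least a large absolute constant. Choose a power of two $L$ with $m\le L^2<4m$, and put $b=2^{\lceil\sqrt{\log m}\rceil}$. Choose a power of two $A=O(\log^2m)$ such that, for $k\le m$, appending the tests to $k$ coordinates gives at most $Ak$ coordinates, and $\log^2k\le A$.

Set $k_j=m(A/b)^j$, and let $d$ be the first index with $k_d\le L/2$. Then $d=O(\sqrt{\log m})$. Since $k_{d-1}>L/2$,

$$b^d\le2bA^{d-1}m/L\le m^{1/2+o(1)}.$$

We certify $\{0,1\}^{k_j}$ with $B_j=b^{d-j}$ rows and $T_j$ functions, starting from $T_d=O(L^2)$.

For $j<d$, split the coordinates into $b$ equal groups and append the tests to each group. After padding with zeros, each group is a subset of $\{0,1\}^{k_{j+1}}$ and is thus certified. Join the groups from last to first by Lemma 12. Then forget the appended coordinates, none of which can be the first in which two points differ.

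Because $k_{j+1}\le\min(L^2,B_jL)$, we obtain

$$T_j=O\big(b\,(T_{j+1}+B_jL^2)\big).$$

Hence $T_0\le2^{O(d)}b^{d+1}L^2\le m^{3/2+o(1)}$.

Let $\mathcal X$ consist of $n$ of the resulting real numbers. Give $Y$ one value for each pair $\{t,t'\}\subset\mathcal X$, with probability $\eta(x-t)^2(x-t')^2$ for a small $\eta>0$. One further value takes the remaining mass. Adding this last function to the dictionary, Lemma 1 gives $D_c\le T_0+1$.

An affine combination of $P(Y|x_1),P(Y|x_2),P(Y|x_3)$ with a negative first coefficient is negative at $y=\{x_2,x_3\}$. So the conditional is 3-wise pure. It is quartic, and hence $D=5$. $\square$

## 5 Discussion and Conclusion

By Theorem 2, an unobserved cause with $r$ states can produce a 3-wise pure conditional of dimension five on $2^{r^{2/3-o(1)}}$ values of $X$. No criterion based only on these two properties can exclude such a cause. By Theorem 1, the exponent $2/3$ cannot be increased for quartic conditionals.

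The two results have different scopes. Theorem 1 uses the roots of polynomials, and we do not know whether it holds for all 3-wise pure conditionals of bounded dimension. Theorem 2 covers $k=3$ only. It represents the quartics that expose edges of a cyclic polytope, but not those that define facets, so it does not show that Corollary 1 is tight.

The construction also uses extremely small probabilities. It limits what can be inferred from the exact distribution, and does not address what can be certified from finite samples.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Proceedings NIPS*, 2011.

N. Alon, J. Bruck, J. Naor, M. Naor, and R. Roth. Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs. *IEEE Transactions on Information Theory*, 38, 1992.

N. Amenta and G. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, 223, 1999.

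A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

Y. Bogomolov, S. Fiorini, A. Maksimenko, and K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete & Computational Geometry*, 53, 2015.

P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of two others. *Journal of Combinatorial Theory A*, 33, 1982.

S. Fiorini, V. Kaibel, K. Pashkovich, and D. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313, 2013.

P. Hrubeš. On the nonnegative rank of distance matrices. *Information Processing Letters*, 112, 2012.

D. Janzing, E. Sgouritsa, O. Stegle, J. Peters, and B. Schölkopf. Detecting low-complexity unobserved causes. In *Proceedings UAI*, 2011. arXiv:1202.3737.

M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman. Efficient erasure correcting codes. *IEEE Transactions on Information Theory*, 47, 2001.

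M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
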